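\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\mathsf s}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\Id}{\mathbf I}
\newcommand{\un}{\mathbf 1}
\newcommand{\Wa}{\mathcal W_1}
\newcommand{\pd}{\pi_{\rm data}}
\newcommand{\Lo}{\mathcal L}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Tight Complexity of Loss Weighting for Stochastic Gradient Descent in Score-based Generative Models}
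\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based Generative Models (SGMs) are trained on a denoising loss that is weighted across noise levels, and the weighting $\lambda(t)=\sigma_t^2$ is the usual choice. We prove that it is optimal in a minimax sense, and we determine what other choices cost. For models in the kernel regime, the worst-case number of stochastic gradients needed to generate within Wasserstein distance $\delta$ of the data is $\kappa\,\delta^{-4}$, up to factors polynomial in the dimension and in $\log(1/\delta)$. Here $\kappa$ is an explicit condition number of the weighting, the time-sampling density and the parameterization. Averaged Stochastic Gradient Descent (SGD) attains this bound with no stability assumption on the learned dynamics, also for two-layer ReLU networks of polynomial width. The matching lower bound concerns the generated distribution itself. It holds on one instance, in polylogarithmic dimension, however the step sizes, momentum and batch size are tuned. For a denoiser trained with $\lambda(t)=\sigma_t^a$ and uniform times, the complexity is $\delta^{-4-|a-2|}$. No estimator of any kind improves on the exponent $4$.
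\end{abstract}

\section{Introduction}

A score-based generative model uses one network to solve denoising problems at all noise levels \citep{ho,song}. Its training loss has to say how much each level counts. The variational bound on the likelihood prescribes a constant weight $\lambda(t)$ on the score error \citep{songml}. Since \citet{ho}, practitioners have mostly preferred $\lambda(t)=\sigma_t^2$, the noise variance, because it gives better samples.

Several explanations have been offered. \citet{zhang} and \citet{gagneux} view $\sigma_t^2$ as an inverse-variance weight in a heteroscedastic regression, and \citet{kim} gives a heuristic ordering of the common losses. \citet{wang} derive weightings from upper bounds for gradient descent. \citet{ambrogioni} optimize the allocation of noise levels for averaged SGD with frozen features, using the asymptotic likelihood-weighted error of a fixed finite-dimensional model. Precise analyses of training are available for Gaussian data \citep{hurault} and, with attention to the weighting, for Gaussian mixtures \citep{klinger}. Guarantees for wide ReLU denoisers trained by gradient descent go back to \citet{han}.

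Our starting point is the work of \citet{strasman}. They bound the error of SGD for a general weighting $\lambda$ and time-sampling density $q$, and observe that the ratio $\lambda/(q\sigma^2)$ enters their bounds. They then train models with $\lambda=\sigma^a$, $a\in\{0,\dots,4\}$, and obtain the best samples at $a=2$. They suggest that this is an effect of optimization. Upper bounds cannot establish this, because a poor weighting might be repaired by another learning rate, or its score errors might not affect the samples. To our knowledge, no lower bound on the generation error has separated the weightings after tuning.

In this work we prove such a lower bound and match it. There are three contributions.
\begin{itemize}
\item We define a condition number $\kappa$ and show that averaged SGD generates to accuracy $\delta$ after about $\kappa\delta^{-4}$ gradients. This holds for all bounded tangent features (Theorem~\ref{th:upper}) and for two-layer ReLU networks of finite width (Theorem~\ref{th:relu}). The bounds contain no Lipschitz constant of the true or learned score.
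\item For each regular pair $(\lambda,q)$ we construct one instance on which tuned SGD needs about $\kappa\delta^{-4}$ gradients (Theorem~\ref{th:lower}). This is the main result. We also show that every estimator needs about $\delta^{-4}$ observations (Theorem~\ref{th:info}).
\item We obtain the complexity exponent of every power weighting (Corollary~\ref{cor}). With uniform times, $a=2$ is the only power that is optimal for both denoiser and noise prediction. The likelihood weighting and the unweighted denoising loss each need $\delta^{-6}$ gradients instead of $\delta^{-4}$.
\end{itemize}

\section{Notation and Background}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, supremum and Frobenius norms, and $\Wa$ for the 1-Wasserstein distance. Minimum, maximum and positive part are $x\wedge y$, $x\vee y$ and $x_+$. The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $\Lambda$ in Assumption~\ref{ass:w}. Throughout, $\epsilon\le1/100$ is the early stopping time, $\ell=\log(1/\epsilon)$, and the horizon is $T=\ell$.

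\subsection{Score-based Generative Models}

\paragraph{Forward noising process.}
We use the variance-preserving process
\[
X_t=m_tX_0+\sigma_tZ,\qquad m_t=e^{-t},\qquad\sigma_t^2=1-e^{-2t},
\]
with $X_0\sim\pd$ and $Z\sim\mathcal N(0,\Id_d)$ independent. The score of $X_t$ is $\s^\star(x,t)=-\E[Z\mid X_t=x]/\sigma_t$. Note that $\sigma_t^2\asymp t\wedge1$, that $\sigma_t^2\ge t$ for $t\le1/2$, and that $\int_\epsilon^T\sigma_t^{-2}\rmd t\le2\ell$.

\begin{assumption}\label{ass:data}
Every coordinate of $X_0$ satisfies $\E\exp(X_{0,i}^2/4)\le2$.
\end{assumption}

The data need not have a density.

\paragraph{Score matching.}
Let $\|F\|_t^2=\E\|F(X_t,t)\|^2$. For a weighting $\lambda>0$, set
\[
\Lo_\lambda(\s)=\frac12\int_\epsilon^T\lambda(t)\|\s-\s^\star\|_t^2\rmd t,\qquad w(t)=\frac{\lambda(t)}{\sigma_t^2}.
\]
We write $\Lo_*$ for the loss with $w\equiv1$. Iteration $k$ of training draws a fresh pair $(X_0^{(k)},Z^{(k)})$ and a time $t^{(k)}$ from a density $q$ on $[\epsilon,T]$. With $X^{(k)}$ the resulting noised point, the stochastic gradient is
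\begin{equation}\label{eq:grad}
g_k=\frac{\lambda(t^{(k)})}{2q(t^{(k)})}\,\nabla_\theta\Big\|\s_\theta(X^{(k)},t^{(k)})+\frac{Z^{(k)}}{\sigma_{t^{(k)}}}\Big\|^2\quad\text{at }\theta=\theta^{(k-1)}.
\end{equation}

\begin{assumption}\label{ass:w}
The weighting is normalized by $\lambda(1)=1$. There is $\Lambda\ge1$ such that $q\ge1/(\Lambda\ell)$ and, for $h\in\{\lambda,q\}$ and all $t,t'\in[\epsilon,T]$,
\[
h(t)\le\Lambda\Big(\frac{\sigma_t}{\sigma_{t'}}\vee\frac{\sigma_{t'}}{\sigma_t}\Big)^{\Lambda}h(t').
\]
\end{assumption}

This covers $\lambda\propto\sigma^a$ for every real $a$. It covers $q\propto\sigma^{-\nu}$ for $0\le\nu\le2$, which ranges from uniform times to uniform log signal-to-noise ratios.

\paragraph{Generative model.}
We use the ancestral sampler of \citet{ho} with coordinatewise clipping, written in the variable $X_t/m_t$. The noise variance of this variable is $\tau(t)=e^{2t}-1$. Draw $U$ uniformly in $[0,1]$, define the grid by $\tau_k=\tau(t_k)=\tau(T)(1-\epsilon)^{k+U}$, and let $K\lesssim\ell/\epsilon$ be the first index with $t_K<\epsilon$. A score $\s$ gives the denoiser
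\[
f_k(y)=y+\frac{\sigma_{t_k}^2}{m_{t_k}}\,\s(m_{t_k}y,t_k).
\]
Let $R=4\sqrt\ell$. Let $\bar f_k(y)$ be the projection of $f_k(y)$ on the box $\mathcal B_k(y)$, which is $[-R,R]^d$ if $\tau_k>1$ and $y+\sqrt{\tau_k}[-R,R]^d$ otherwise. Thus the predicted data are clipped at high noise and the predicted noise is clipped at low noise. With independent standard Gaussian vectors $G_k$, the sampler is
\begin{equation}\label{eq:sampler}
Y_0\sim\mathcal N(0,\tau_0\Id_d),\qquad Y_{k+1}=(1-\epsilon)Y_k+\epsilon\bar f_k(Y_k)+\sqrt{\epsilon\tau_{k+1}}\,G_k .
\end{equation}
The law of $Y_K$ is denoted by $\hat\pi[\s]$.

\begin{lemma}\label{lem:sampler}
Under Assumption~\ref{ass:data}, every measurable $\s$ satisfies
\[
\Wa(\hat\pi[\s],\pd)^2\lesssim d\ell^2\big(\Lo_*(\s)+d\epsilon\big)\qquad\text{and}\qquad\Wa(\hat\pi[\s],\pd)^2\lesssim d\ell .
\]
\end{lemma}

This tool is a discrete-time form of the multiscale argument of \citet{oko}, and is proved in Appendix~\ref{app:sampler}. For general samplers, a small score error does not imply a small Wasserstein error \citep{zhou}.

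\section{Convergence for General Weightings}

\subsection{Setting}

\paragraph{Score parameterization.}
In the kernel regime \citep{jacot}, a network is affine in its parameters. For $b\in[0,1]$ we consider the models
\begin{equation}\label{eq:model}
\s_\theta(x,t)=\s_0(x,t)+\sigma_t^{-2}\Phi(x,t)\theta,\qquad\|\Phi(x,t)\|_F\le\sigma_t^b .
\end{equation}
The number of parameters, the initial score $\s_0$ and the features $\Phi$ are otherwise arbitrary. Suppose that the Jacobian of the network output has Frobenius norm at most one. If the output is a denoiser, as in \citet{han} and \citet{strasman}, then \eqref{eq:model} holds with $b=0$. If the output is the noise, it holds with $b=1$.

An \emph{instance} is a law $\pd$ satisfying Assumption~\ref{ass:data}, together with a model \eqref{eq:model} such that $\s^\star=\s_{\theta^\star}$ for some $\|\theta^\star\|\le1$. The class of instances is $\mathcal P_b$.

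\paragraph{Condition number.}
Define
\[
V(t,t')=\frac{w(t)}{q(t)}\Big(\sigma_{t'}^{2b}\wedge\frac{\sigma_t^{2b}w(t)}{w(t')}\Big),
\]
and, for $\sqrt\epsilon\le\delta\le1$,
\begin{equation}\label{eq:kappa}
B_\delta=\sup_{t\in[\delta^2,T]}\frac1{w(t)},\qquad V_\delta=\sup_{t,t'\in[\delta^2,T]}V(t,t'),\qquad\kappa_\delta=B_\delta V_\delta .
\end{equation}
The factor $B_\delta$ measures how slowly the least weighted noise level is learned. The quantity $V(t,t')$ measures the error at time $t'$ caused by gradient noise from time $t$. For a denoiser the formula is simply
\begin{equation}\label{eq:kappa0}
\kappa_\delta=\sup_{[\delta^2,T]}\frac{\sigma^2}{\lambda}\ \times\ \sup_{[\delta^2,T]}\frac{\lambda}{q\sigma^2}\qquad(b=0).
\end{equation}
The second ratio is the one singled out by \citet{strasman}. We omit the subscript when $\delta=\sqrt\epsilon$.

\paragraph{Stochastic Gradient Descent.}
We run
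\begin{equation}\label{eq:sgd}
\theta^{(0)}=0,\qquad\theta^{(k)}=\theta^{(k-1)}-\gamma g_k,\qquad\gamma=\frac{\epsilon}{2V},\qquad\bar\theta=\frac1n\sum_{k=0}^{n-1}\theta^{(k)} .
\end{equation}

\subsection{Convergence Result}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:data} and~\ref{ass:w}, for every model \eqref{eq:model} and every $n\ge1$,
\[
\E\,\Wa(\hat\pi[\s_{\bar\theta}],\pd)^2\lesssim d\ell^2\Big[\inf_\theta\Big\{B\,\Lo_\lambda(\s_\theta)+\frac{\kappa\|\theta\|^2}{\epsilon n}\Big\}+d\ell^2\epsilon\Big].
\]
In particular, take $\epsilon=\delta^2$ and $n\ge\kappa_\delta\delta^{-4}$. Then $\E\,\Wa(\hat\pi[\s_{\bar\theta}],\pd)\lesssim d\ell^2\delta$ on every instance of $\mathcal P_b$.
\end{theorem}

The bound accounts for approximation, training, initialization of the sampler, discretization and early stopping. It has no counterpart of the exponential stability factor in Theorem~4.2 of \citet{strasman}. That theorem concerns the stronger distance $\mathcal W_2$ and an unclipped sampler.

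\subsection{Two-Layer ReLU Networks}

Let $\bar x=(x,t,1)/\|(x,t,1)\|$. Draw independent $\mathsf w_i\sim\mathcal N(0,\Id_{d+2})$ and Rademacher vectors $\mathsf a_i\in\{\pm1\}^d$, for $i\le\mathsf m$. We train the first layer of
\[
F_\theta(x,t)=\frac1{\sqrt{\mathsf md}}\sum_{i=1}^{\mathsf m}\mathsf a_i\Big[\big((\mathsf w_i+\theta_i)^\top\bar x\big)_+-\big(\mathsf w_i^\top\bar x\big)_+\Big].
\]
A function $F$ defines the score $\s[F]=-x+\sigma_t^{b-2}F$. The reproducing kernel Hilbert space $\mathcal H$ of the limiting tangent kernel consists of the functions $F=\E_{\mathsf w}[\un\{\mathsf w^\top\bar x\ge0\}Q(\mathsf w)\bar x]$, with $Q$ matrix-valued. We norm it by $\|F\|_{\mathcal H}^2=\min_Q\E\|Q(\mathsf w)\|_F^2$.

\begin{theorem}\label{th:relu}
Under Assumptions~\ref{ass:data} and~\ref{ass:w}, run \eqref{eq:sgd} on the nonlinear model $\s[F_\theta]$ with $\mathsf m\ge(nd/\epsilon)^{20}$. In expectation over initialization and training,
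\[
\E\,\Wa(\hat\pi[\s[F_{\bar\theta}]],\pd)^2\lesssim d\ell^2\Big[\inf_{F\in\mathcal H}\Big\{B\,\Lo_\lambda(\s[F])+\frac{\kappa d\|F\|_{\mathcal H}^2}{\epsilon n}\Big\}+d\ell^2\epsilon\Big].
\]
For fixed $\epsilon$, the infimum tends to zero as $n\to\infty$.
\end{theorem}

Letting $\epsilon\to0$ slowly therefore gives a consistent generative model for every law satisfying Assumption~\ref{ass:data}. The exponent of the width has not been optimized. Both theorems are proved in Appendix~\ref{app:upper}.

\section{Lower Bounds and the Optimal Weighting}

\subsection{Setting}

A fair comparison must allow the optimizer to be retuned for each weighting. A \emph{gradient method} with $n$ gradients is a recursion
\[
\theta^{(0)}=0,\qquad\theta^{(k)}=-\sum_{i\le k}\Gamma_{k,i}\,g_i,\qquad\hat\theta=-\sum_{i\le n}\beta_i\,g_i,
\]
whose deterministic coefficients satisfy, for some numbers $\gamma_i$,
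\begin{equation}\label{eq:method}
|\Gamma_{k,i}|\le\gamma_i,\qquad0\le\beta_i\le\gamma_i\le e^{\ell^2},\qquad\sum_i\beta_i\ge\frac14\sum_i\gamma_i .
\end{equation}
The cap $e^{\ell^2}$ grows faster than any power of $1/\epsilon$. The class contains the last iterate of SGD with any step-size schedule, heavy-ball momentum and mini-batches, since $\Gamma_{k,i}$ then increases in $k$ to $\beta_i=\gamma_i$. It contains SGD with non-increasing steps followed by any averaging that puts at least half of its weight on the second half of the run. It also contains \eqref{eq:sgd}, for $n\ge2$ and small $\epsilon$.

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
There are $C$ and $\epsilon_0>0$, depending only on $\Lambda$, with the following property. Let Assumption~\ref{ass:w} hold, and let $\epsilon\le\epsilon_0$, $d\ge\ell^5$, $b\in[0,1]$ and $\sqrt\epsilon\le\delta\le1/\ell$. There is an instance in $\mathcal P_b$ on which every gradient method satisfies
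\[
n\le\frac{\kappa_\delta\,\delta^{-4}}{\ell^{C}}\quad\Longrightarrow\quad\E\,\Wa(\hat\pi[\s_{\hat\theta}],\pd)\ge\frac{\delta}{\ell^{7}} .
\]
On this instance, $\Wa(\hat\pi[\s_\theta],\pd)\ge\sqrt\epsilon/4$ for every $\theta$.
\end{theorem}

The instance is fixed before the method, so the method may be tuned with full knowledge of it. Together with Theorem~\ref{th:upper}, this identifies $\kappa_\delta\delta^{-4}$ as the complexity of training with $(\lambda,q)$.

\paragraph{Sketch of proof.}
The data have some Rademacher coordinates and some Gaussian ones. The signs of the former divide the space into cells, and each parameter shifts one Gaussian coordinate inside one cell. A single parameter has to be learned, and it acts only at the least weighted noise level. This forces the total step size to be at least $B_\delta\delta^{-2}$.

All other parameters start at their correct values. They come with a range of amplitudes and cell sizes, so that for any schedule some group of them accumulates gradient noise throughout the run without forgetting it. The sampler cannot average out this noise, because at low noise levels a trajectory stays in its cell. This forces the typical step size to be at most $\delta^2/V_\delta$. Dividing the two constraints gives the bound. The full proof is in Appendix~\ref{app:lower}.

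\medskip
The factor $\delta^{-4}$ cannot be removed by any algorithm.

\begin{theorem}\label{th:info}
Let $n\ge4$ and $d\ge2+\frac12\log_2n$. There is a finite family of instances in $\mathcal P_1$, all with the same model, such that every estimator $\hat\pi$ based on $n$ independent samples of $\pd$ has $\E\,\Wa(\hat\pi,\pd)\gtrsim n^{-1/4}/\log n$ on one of them.
\end{theorem}

Since $\mathcal P_1\subset\mathcal P_b$, this applies to every $b\in[0,1]$.

\subsection{The Optimal Weighting}

Fix $b\in[0,1]$, $\lambda\propto\sigma^a$ and $q\propto\sigma^{-\nu}$, with $a\in\R$ and $\nu\in[0,2]$. Take $d=\lceil\log^6(1/\delta)\rceil$, so that powers of $d$ count as logarithmic factors. Let $N(\delta)$ be the least $n$ with the following property: for some $\epsilon\in[\delta^{10},\delta]$, every instance of $\mathcal P_b$ is solved to expected error $\delta$ by some gradient method with at most $n$ gradients.

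\begin{corollary}\label{cor}
As $\delta\to0$, $N(\delta)$ equals $\delta^{-E}$ up to powers of $\log(1/\delta)$, where
\[
E=4+(a-2)_++\big((2-a-\nu)\wedge(4-2a-2b-\nu)\big)_+ .
\]
For a denoiser with uniform times, $E=4+|a-2|$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{llccccc}
\toprule
Network output&Time sampling&$\lambda=1$&$\sigma$&$\sigma^2$&$\sigma^3$&$\sigma^4$\\
\midrule
Denoiser ($b=0$)&uniform&6&5&\textbf4&5&6\\
Noise ($b=1$)&uniform&6&\textbf4&\textbf4&5&6\\
Either&$q\propto\sigma^{-2}$&\textbf4&\textbf4&\textbf4&5&6\\
\bottomrule
\end{tabular}
\caption{The exponent $E$ for the five weightings compared by \citet{strasman}. By Theorem~\ref{th:info}, the value $4$ is optimal among all estimators.}
\label{tab}
\end{table}

The two sides of Table~\ref{tab} have different causes. Too much weight on low noise inflates the gradient variance. Sampling those times more often repairs this, in line with the importance sampling used for likelihood training by \citet{songml}. Too little weight on low noise slows the learning of fine scales, and no sampling density in our class repairs it.

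The conclusion is not limited to powers. For a denoiser with uniform times, \eqref{eq:kappa0} gives $\kappa_\delta\asymp\ell\sup w/\inf w$. A weighting is therefore optimal up to logarithms if and only if $\lambda/\sigma^2$ is constant on $[\delta^2,T]$ up to logarithms.

\section{Discussion}

In the kernel regime, the optimization account of the weighting proposed by \citet{strasman} holds in a sharp form. The standard loss with uniform times and averaged SGD is minimax optimal up to logarithmic and dimensional factors, and the cost of another choice is $\kappa_\delta$. Theorem~\ref{th:info} also bears on their question about kinetic noising: on this class, no change of the forward process and no variance reduction can improve the worst-case exponent in the number of observations.

The lower bound is a worst-case statement over features. Its instance is designed for the purpose, and we do not claim that a randomly initialized ReLU network or a U-Net has the exponents of Table~\ref{tab}. Feature learning, adaptive optimizers such as Adam, samplers other than \eqref{eq:sampler}, and the sharp dependence on $d$ remain open.

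\appendix

\section{Analysis of the Sampler}\label{app:sampler}

We condition on $U$ until the last step. Let $Y_k^\star=X_0+\mathsf B_{\tau_k}$, where $\mathsf B$ is an independent Brownian motion. This is a Markov chain, and $m_{t_k}Y_k^\star$ has the law of $X_{t_k}$. Split the indices $k<K$ into the blocks
\[
\mathcal K_0=\{k:\tau_k>1\},\qquad\mathcal K_i=\{k:2^{-i}<\tau_k\le2^{1-i}\}\quad(1\le i\le J),
\]
where $J\lesssim\ell$. Let $k_i$ be the first index of $\mathcal K_i$, and let $k_{J+1}=K$.

\begin{lemma}\label{lem:path}
There is $N_0\sim\mathcal N(0,\tau_{k_1}\Id_d)$, a function of $Y_0$ and $(G_k)$ only, such that for every $\s$ and all $k_1\le k\le l\le K$,
\[
\|Y_{k_1}-N_0\|_\infty\le R,\qquad\Big\|Y_l-Y_k-\sum_{j=k}^{l-1}\sqrt{\epsilon\tau_{j+1}}\,G_j\Big\|_\infty\le2R\sqrt{\tau_k}.
\]
Each coordinate of the sum has variance at most $\tau_k$.
\end{lemma}

\begin{proof}
Let $h_k=1/\tau_{k+1}-1/\tau_k=\epsilon/\tau_{k+1}$. Then \eqref{eq:sampler} reads $Y_{k+1}/\tau_{k+1}=Y_k/\tau_k+h_k\bar f_k(Y_k)+\sqrt{h_k}G_k$. Summing over $\mathcal K_0$ gives the first claim. For $j\ge k_1$, the drift $\epsilon(\bar f_j(Y_j)-Y_j)$ has supremum norm at most $\epsilon R\sqrt{\tau_j}$. Finally, $\sum_{j\ge k}\epsilon\sqrt{\tau_j}\le2\sqrt{\tau_k}$ and $\sum_{j\ge k}\epsilon\tau_j\le\tau_k$.
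\end{proof}

Let $P_i$ be the law of $(Y^\star_k)_{k_i\le k\le k_{i+1}}$. Let $Q_i$ be the law of the sampler over the same steps, started from $Y^\star_{k_i}$ if $i\ge1$ and from $Y_0$ if $i=0$. Set $e_k=\sigma_{t_k}^2\|\s-\s^\star\|_{t_k}^2$. The next proof follows the information-theoretic approach of \citet{reeves}; see also \citet{aghapour}.

\begin{lemma}\label{lem:kl}
We have $\KL(P_i|Q_i)\lesssim d\epsilon+\epsilon\sum_{k\in\mathcal K_i}e_k$. If $\s=\s^\star$, the laws of the paths $(Y_k)_{k\le K}$ and $(Y_k^\star)_{k\le K}$ are within $C\sqrt{d\ell\epsilon}$ in total variation.
\end{lemma}

\begin{proof}
Let $f_k^\star=\E[X_0\mid Y_k^\star]$ and $\mathsf M_k=\E\|X_0-f_k^\star\|^2$. The sequence $\mathsf M_k$ is non-increasing, and $\mathsf M_k\le d(\tau_k\wedge3)$. Below, $f_k$, $\bar f_k$ and $\mathcal B_k$ are evaluated at $Y_k^\star$.

Given $(X_0,Y_k^\star)$, the vector $Y_{k+1}^\star$ is Gaussian with mean $(1-\epsilon)Y_k^\star+\epsilon X_0$ and covariance $\epsilon\tau_{k+1}\Id_d$. The expected divergence $\mathrm{kl}_k$ between the transitions of $Y^\star$ and $Y$ therefore satisfies
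\[
\mathrm{kl}_k+I(X_0;Y_{k+1}^\star\mid Y_k^\star)=\frac{h_k}2\E\|X_0-\bar f_k\|^2=\frac{h_k}2\big(\mathsf M_k+\E\|\bar f_k-f_k^\star\|^2\big).
\]
The conditional information equals $I(X_0;Y_{k+1}^\star)-I(X_0;Y_k^\star)$. For square-integrable $X_0$, the derivative of $I(X_0;X_0+\mathsf B_\tau)$ with respect to $1/\tau$ is half the minimum mean square error \citep{guo}. The information is thus at least $h_k\mathsf M_{k+1}/2$.

Since $(|x|-R)_+^2\le4e^{(x^2-R^2)/4}$, we have $\E\dist(X_0,\mathcal B_k)^2\le8d(\tau_k\wedge1)\epsilon^4$. By Jensen's inequality, the same bound holds with $f_k^\star$ in place of $X_0$. Moreover, $\|\bar f_k-f_k^\star\|\le\|f_k-f_k^\star\|+\dist(f_k^\star,\mathcal B_k)$ and $\E\|f_k-f_k^\star\|^2=\tau_ke_k$. Hence
\[
\mathrm{kl}_k\lesssim\epsilon\Big(e_k+d\epsilon^4+\frac{\mathsf M_k-\mathsf M_{k+1}}{\tau_k}\Big).
\]
The last fraction sums to at most $3d$ over each block. By convexity, the divergence between the initial laws is at most $\E\|X_0\|^2/(2\tau_0)\lesssim d\epsilon^2$. The chain rule and Pinsker's inequality give the two claims.
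\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Lemma~\ref{lem:path} gives $\E\|Y_K\|^2\lesssim d\ell$, and hence the second bound. For the first, let $\varphi$ be 1-Lipschitz, and let $\varphi_k(y)$ be the mean of $\varphi(Y_K)$ when the sampler starts from $y$ at step $k$. Define functions of a path by
\[
\Psi_0=\varphi_{k_1}(y_{k_1})-\varphi(0),\qquad\Psi_i=\varphi_{k_{i+1}}(y_{k_{i+1}})-\varphi(y_{k_i})\quad(i\ge1).
\]
For $i\ge1$, the laws $P_i$ and $Q_i$ have the same initial marginal. Telescoping gives
\[
\E\varphi(Y_K)-\E\varphi(Y_K^\star)=\sum_{i=0}^J(Q_i\Psi_i-P_i\Psi_i).
\]
By Lemma~\ref{lem:path}, $|\varphi_k-\varphi|\lesssim\sqrt{d\ell\tau_k}$ for $k\ge k_1$, and so $P_i\Psi_i^2+Q_i\Psi_i^2\lesssim d\ell2^{-i}$. Cauchy--Schwarz and the comparison of the Hellinger distance with the divergence give $|Q\Psi-P\Psi|^2\le2(P\Psi^2+Q\Psi^2)\KL(P|Q)$. Since $2^{-i}\lesssim\sigma_{t_k}^2$ on $\mathcal K_i$, Lemma~\ref{lem:kl} yields
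\[
|\E\varphi(Y_K)-\E\varphi(Y_K^\star)|^2\lesssim d\ell^2\sum_i2^{-i}\KL(P_i|Q_i)\lesssim d\ell^2\Big(d\epsilon+\epsilon\sum_{k<K}\sigma_{t_k}^2e_k\Big).
\]
Also $\E\|Y_K^\star-X_0\|^2\lesssim d\epsilon$. We now average over $U$. The points $\log\tau_k$ form a uniformly shifted grid with mesh at least $\epsilon$, and $\mathrm d\log\tau=2\sigma_t^{-2}\rmd t$. The mean of $\epsilon\sum_k\sigma_{t_k}^2e_k$ is therefore at most $4\Lo_*(\s)$.
\end{proof}

\section{Proofs of the Convergence Results}\label{app:upper}

Let $c=w/(q\sigma^2)$ and $\xi=\sigma_t(Z-\E[Z\mid X_t])$. A subscript $k$ denotes evaluation at the $k$-th training sample. For the model \eqref{eq:model}, the gradient \eqref{eq:grad} is
\begin{equation}\label{eq:g}
g_k=c_k\Phi_k^\top\big(\Phi_k\theta^{(k-1)}-y_k+\xi_k\big),\qquad y=\sigma^2(\s^\star-\s_0).
\end{equation}
The noise $\xi_k$ is centered given the input $(X^{(k)},t^{(k)})$.

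\subsection{Proof of Theorem~\ref{th:upper}}

By Lemma~\ref{lem:sampler}, it suffices to prove that for every $\theta$,
\begin{equation}\label{eq:goal}
\E\Lo_*(\s_{\bar\theta})\lesssim B\Lo_\lambda(\s_\theta)+\frac{\kappa\|\theta\|^2}{\epsilon n}+d\ell^2\epsilon .
\end{equation}
Taking $t'=t$ in \eqref{eq:kappa} gives $w\sigma^{2b}/q\le V$, so $\gamma c\,\sigma^{2b}\le1/2$. Let $H_k=c_k\Phi_k^\top\Phi_k$ and $H=\E H_k$. Then $\E(\Id-\gamma H_k)^2\preceq\Id-\gamma H$. As in \citet{bach}, write $\theta^{(k)}=\vartheta_k+\eta_k$, where $\vartheta_k$ is the iterate obtained with $\xi=0$ and
\begin{equation}\label{eq:eta}
\eta_0=0,\qquad\eta_k=(\Id-\gamma H_k)\eta_{k-1}-\gamma c_k\Phi_k^\top\xi_k .
\end{equation}
Bars denote averages over $0\le k<n$.

\paragraph{Noiseless part.}
We use the standard argument for smooth nonnegative losses \citep{srebro}. The convex function $L_k(\theta)=c_k\|\Phi_k\theta-y_k\|^2/2$ has mean $\Lo_\lambda(\s_\theta)$ and satisfies $\gamma\|\nabla L_k\|^2\le L_k$. Hence
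\[
\|\vartheta_k-\theta\|^2\le\|\vartheta_{k-1}-\theta\|^2-\gamma L_k(\vartheta_{k-1})+2\gamma L_k(\theta).
\]
Sum over $k$, take expectations, and use convexity and $\Lo_*\le B\Lo_\lambda$. This gives
\[
\E\Lo_*(\s_{\bar\vartheta})\le2B\Lo_\lambda(\s_\theta)+\frac{2\kappa\|\theta\|^2}{\epsilon n}.
\]

\paragraph{Two covariance bounds.}
For a set $\mathcal A$ of inputs, let $\eta^{\mathcal A}_k$ solve \eqref{eq:eta} with $\xi\un_{\mathcal A}$ in place of $\xi$. Its covariance satisfies
\[
\Sigma_k=\E\big[(\Id-\gamma H_k)\Sigma_{k-1}(\Id-\gamma H_k)\big]+\gamma^2N_{\mathcal A},\qquad N_{\mathcal A}=\E\big[c^2\Phi^\top\xi\xi^\top\Phi\un_{\mathcal A}\big].
\]
Induction on $k$ gives the first implication below. Taking traces, summing over $k$ and using Jensen's inequality gives the second bound.
\begin{gather}
N_{\mathcal A}\preceq\rho H\quad\Longrightarrow\quad\Sigma_k\preceq\gamma\rho\Id\ \text{ for all }k,\label{eq:cov1}\\
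\E\int_\epsilon^T\frac{w(t)}{\sigma_t^2}\|\Phi\bar\eta^{\mathcal A}\|_t^2\rmd t\le\frac1n\sum_{k<n}\tr(H\Sigma_k)\le\gamma\tr N_{\mathcal A}.\label{eq:cov2}
\end{gather}

\paragraph{Noise part.}
Let $v(x,t)=\E[\|Z\|^2\mid X_t=x]$, so that $\E[\|\xi\|^2\mid X_t]\le\sigma_t^2v$. At each time, $\E v=d$ and $\E e^{v/4}\le2^{d/2}$, whence $\E[v\un\{v>z\}]\le8\cdot2^{d/2}e^{-z/8}$. By Assumption~\ref{ass:w}, we can choose $z\lesssim d+\ell$ so that this is at most $\inf w/\sup w$.

Partition $[\epsilon,T]$ into $O(\ell)$ intervals on which $\sigma_t$ varies by a factor of at most two. Fix one interval $I$ and a point $t'\in I$, and let
\[
\mathcal A=\big\{(x,t):w(t)\sigma_{t'}^{2b}/q(t)\le V,\ v(x,t)\le z\big\}.
\]
Then $N_{\mathcal A}\preceq Vz\sigma_{t'}^{-2b}H$, and \eqref{eq:cov1} gives $\E\|\Phi\bar\eta^{\mathcal A}\|_t^2\lesssim\gamma Vz$ for $t\in I$.

If $t$ violates the first condition in $\mathcal A$, then $V(t,t')\le V$ forces $w(t)^2\sigma_t^{2b}/q(t)\le Vw(t')$. At every time, this ratio is at most $V\sup w$. By the choice of $z$,
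\[
\tr N_{\mathcal A^c}\le\int_\epsilon^T\frac{w(t)^2\sigma_t^{2b}}{q(t)}\,\E[v\un_{\mathcal A^c}]\,\frac{\mathrm dt}{\sigma_t^2}\lesssim Vw(t')\,d\ell .
\]
Since $w\asymp w(t')$ on $I$, \eqref{eq:cov2} gives $\E\int_I\sigma_t^{-2}\|\Phi\bar\eta^{\mathcal A^c}\|_t^2\rmd t\lesssim\gamma Vd\ell$. Now use $\bar\eta=\bar\eta^{\mathcal A}+\bar\eta^{\mathcal A^c}$ on each interval and sum:
\[
\E\int_\epsilon^T\sigma_t^{-2}\|\Phi\bar\eta\|_t^2\rmd t\lesssim\gamma V(z\ell+d\ell^2)\lesssim d\ell^2\epsilon .
\]
As $\s_{\bar\theta}=\s_{\bar\vartheta}+\sigma^{-2}\Phi\bar\eta$, this proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{th:relu}}

Let $J_\theta=\nabla_\theta F_\theta$, so that $\|J_\theta\|_F\le1$. Given the initialization, the linearized network is a model \eqref{eq:model} with $\Phi=\sigma^bJ_0$.

\paragraph{Approximation.}
Let $Q$ represent $F\in\mathcal H$ with minimal norm, and put $\theta_i=\sqrt{d/\mathsf m}\,Q(\mathsf w_i)^\top\mathsf a_i$. Then $\E\|\theta\|^2=d\|F\|_{\mathcal H}^2$. At each input, $J_0\theta$ has mean $F$ and variance at most $d\|F\|_{\mathcal H}^2/\mathsf m$. We also have $\int w\sigma^{2b-2}\rmd t\le V/\epsilon$ and $\mathsf m\ge n$. By \eqref{eq:goal}, the expected loss $\Lo_*$ of the trained linearized network is at most a constant times the bracket in the theorem.

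\paragraph{Linearization.}
We count sign changes as in \citet{du}. Let $L=nd/\epsilon$ and
\[
\omega(x,t)^2=\frac1{\mathsf m}\#\{i:|\mathsf w_i^\top\bar x|\le L^{-6}\}+\frac{L^{14}}{\mathsf m},
\]
so that $\E\omega^2\le2L^{-6}$ at each input. A unit whose activation changes has $|\mathsf w_i^\top\bar x|\le L^{-6}$ or $\|\theta_i\|>L^{-6}$. For $\|\theta\|\le L$, it follows that $\|J_\theta-J_0\|_F\le\omega$ and $\|F_\theta-J_0\theta\|\le L\omega$.

One step of SGD is $\theta\mapsto\theta-\rho_kJ_\theta^\top(F_\theta+z_k)$, where $\rho=\gamma c\sigma^{2b}\le1/2$ and $z=\sigma_t^{1-b}(Z-\sigma_tX_t)$. Note that $\E\|z_k\|\lesssim\sqrt d$. The linearized step is 1-Lipschitz, so the linearized iterates have norm at most $\sum_{k\le n}\|z_k\|$. By Markov's inequality, outside an event of probability $C\epsilon$,
\[
\sum_{k\le n}\|z_k\|\le L/2\qquad\text{and}\qquad2L\sum_{k\le n}\omega_k\le\epsilon .
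\]
In that case the two steps differ by at most $2L\omega_k$ at any point of norm at most $L$. By induction, the two trajectories stay in that ball and within $\epsilon$ of each other. The two trained functions then differ by at most $L\omega+\epsilon$, which contributes $O(\ell\epsilon^2)$ to the expected loss. Apply the first bound of Lemma~\ref{lem:sampler} in this case, and the second on the exceptional event.

\paragraph{Density.}
Let $\mu$ be the finite measure $w\sigma^{2b-2}\,\PP(X_t\in\mathrm dx)\rmd t$. Suppose that $G\in L_2(\mu)$ is orthogonal to $\mathcal H$. Then the vector measure $G\,\bar x_{d+2}\,\mu$ vanishes on almost every half-space of $\R^{d+1}$, so it is zero by the Cram\'er--Wold theorem. Since $\bar x_{d+2}>0$, we get $G=0$. Hence $\mathcal H$ is dense in $L_2(\mu)$, which gives the last claim.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Until the end of the proof of Theorem~\ref{th:lower}, $\epsilon$ is small enough in terms of $\Lambda$.

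\subsection{The instance}

Let $D=\lceil\ell^2\rceil$ and $t_\circ=1/\ell$. Define $B_\circ$ and $V_\circ$ as in \eqref{eq:kappa}, with suprema over $[\delta^2,t_\circ]$. Replacing $t$ by $t\wedge t_\circ$ changes $\sigma$, $w$ and $q$ by factors of at most $\ell^C$. Hence
\begin{equation}\label{eq:restrict}
B_\circ V_\circ\ge\kappa_\delta\,\ell^{-C}.
\end{equation}
For $t\in[\delta^2,t_\circ]$, the functions $\sigma$, $w$ and $q$ vary by bounded factors on $I_t=[t,2t]$. In particular, $tq(t)\lesssim1$.

The data have independent coordinates. The first $D$ are Rademacher and the others are standard Gaussian. Assumption~\ref{ass:data} holds.

A \emph{probe} is a pair $(u,M)$, where $u\ge0$ is a function of time supported in $[\delta^2,2t_\circ]$ and $M\in\{1,2,4,\dots,2^D\}$. Each probe has its own Gaussian coordinate, with unit vector $e$, and its own block of $M$ parameters. It contributes $u(t)\theta_{j(x)}e$ to $\Phi(x,t)\theta$. Here the cell $j(x)\in\{1,\dots,M\}$ encodes the signs of the first $\log_2M$ coordinates of $x$. We use the following probes.
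\begin{itemize}
\item The \emph{signal probe} has $M=1$ and $u=(\delta/2)\un_{I_{t_*}}$, where $t_*\in[\delta^2,t_\circ]$ satisfies $w(t_*)\le2/B_\circ$. Its true parameter is $1$.
\item The \emph{noise probes} have true parameters $0$. They are attached to two pairs $(t,t')$: the pair $(t_\circ,t_\circ)$, and a pair in $[\delta^2,t_\circ]^2$ with $V(t,t')\ge V_\circ/2$. For each pair, set
\[
v_0=\frac{w(t)\sigma_t^{2b}\wedge w(t')\sigma_{t'}^{2b}}{8(D+1)} .
\]
For every $v\in\{2^{-i}v_0:0\le i\le2D\}$ and every $M$, we include the probe with
\[
u^2=\frac v{w(t)}\un_{I_t}\vee\frac v{w(t')}\un_{I_{t'}} .
\]
\end{itemize}
This uses $O(D^2)\le\ell^5$ coordinates. At every time, $\|\Phi\|_F^2$ is the sum of the $u^2$. The signal probe and each of the two pairs contribute at most $\sigma^{2b}/4$ to it. Setting $\s_0=\s^\star-\sigma^{-2}\Phi\theta^\star$ gives an instance of $\mathcal P_b$.

Clipping is coordinatewise. The first $D$ coordinates $Y_k'$ of the sampler therefore follow the sampler with the exact score, whatever $\theta$ is. By Lemma~\ref{lem:kl}, their path is within $o(1)$ in total variation of the exact chain. Since $\tau_K\ge\epsilon$, the first coordinate of $Y_K$ is at distance at least $\sqrt\epsilon/2$ from $\{\pm1\}$ with probability at least $1/2$. This proves the last claim of Theorem~\ref{th:lower}.

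Now fix a gradient method, and write
\[
\mathcal E=\E\,\Wa(\hat\pi[\s_{\hat\theta}],\pd),\qquad S=\sum_{k\le n}\gamma_k .
\]

\subsection{Training error of a probe}

Fix a probe, and let $\eta\in\R^M$ be its block of $\hat\theta-\theta^\star$. By \eqref{eq:g}, the gradient of its first parameter is $H_k(\theta_1^{(k-1)}-\theta_1^\star)+\zeta_k$, where now
\[
H_k=\un\{j(X^{(k)})=1\}\,c_ku_k^2,\qquad\zeta_k=\un\{j(X^{(k)})=1\}\,c_ku_k\,e^\top\xi_k .
\]
The cell is uniform and independent of the time, so $\mu:=\E H_k=M^{-1}\int wu^2\sigma^{-2}\rmd t$. Given all training inputs, the variables $e^\top\xi_k$ are independent centered Gaussians, with variances $\sigma^2m^2$ evaluated at $t^{(k)}$.

\begin{lemma}\label{lem:train}
There are random coefficients $A_k$, depending only on $(H_l)_{l>k}$, such that
\begin{equation}\label{eq:rep}
\eta_1=-\theta_1^\star\Big(1-\sum_kA_kH_k\Big)-\sum_kA_k\zeta_k .
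\end{equation}
On the event $\Omega_k=\{\sum_{l>k}\gamma_lH_l\le1/16\}$, we have $|A_l-\beta_l|\le\gamma_l/8$ for all $l\ge k\vee1$. If $\mu S\le1/32$, then $\PP(\Omega_k)\ge1/2$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Define $A_k=\beta_k-\sum_{l>k}\Gamma_{l-1,k}H_lA_l$ backwards from $k=n$. In this coordinate, $\zeta_l-H_l\theta_1^\star=g_l+H_l\sum_{k<l}\Gamma_{l-1,k}g_k$. Multiplying by $A_l$ and summing gives $\sum_lA_l(\zeta_l-H_l\theta_1^\star)=\sum_k\beta_kg_k=-\hat\theta_1$, which is \eqref{eq:rep}. On $\Omega_k$, backward induction gives both $|A_l|\le2\gamma_l$ and $|A_l-\beta_l|\le\gamma_l/8$. The last claim is Markov's inequality.
\end{proof}

The same representation holds in every cell. Different cells use different samples. For a noise probe, the $\eta_j$ are therefore independent centered Gaussians given the inputs. Unconditionally, they have the same law, and the law of $\eta$ is invariant under a change of sign of any one coordinate.

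\subsection{From training error to generation error}

\begin{lemma}\label{lem:visible}
Suppose that a probe has $u\ge\bar u$ on $I_t$, for some $t\in[\delta^2,t_\circ]$. Then
\[
\mathcal E\gtrsim\ell^{-1/2}\,\E\big[\bar u|\eta_1|\wedge\delta\big].
\]
\end{lemma}

\begin{proof}
Reflecting the coordinate of the probe preserves $\pd$, and has the same effect on the generated law as replacing $\eta$ by $-\eta$. For the signal probe, we may thus multiply $\eta$ by an independent random sign. So in all cases the law of $\eta$ is invariant under sign changes.

Let $y_k$ be the probe coordinate of the sampler. It does not depend on $\eta$ while $t_k>2t_\circ$. For $\tau_k\le1$,
\begin{equation}\label{eq:y}
y_{k+1}=y_k+\epsilon\clip_k\Big(\frac{u(t_k)}{m_{t_k}}\eta_{j(Y_k')}-\sigma_{t_k}^2y_k\Big)+\sqrt{\epsilon\tau_{k+1}}\,e^\top G_k,
\end{equation}
where $\clip_k$ projects on $[-R\sqrt{\tau_k},R\sqrt{\tau_k}]$. Let $\mathcal G$ be the event on which both of the following hold.
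\begin{enumerate}
\item All $Y_k'$ with $t_k\le2t_\circ$ are within $1/2$, in supremum norm, of one and the same point of $\{\pm1\}^D$.
\item $|e^\top N_0|+\max_l|\sum_{j=k_1}^{l-1}\sqrt{\epsilon\tau_{j+1}}\,e^\top G_j|\le R$.
\end{enumerate}
This event does not depend on $\eta$. Since $\tau(2t_\circ)\le5/\ell$, the exact chain violates the first condition with probability at most $2De^{-\ell/40}=o(1)$. Lemma~\ref{lem:kl} and Doob's inequality then give $\PP(\mathcal G)\ge1/2$. On $\mathcal G$, Lemma~\ref{lem:path} gives $|y_k|\le4R$ for all $k\ge k_1$ and all $\eta$.

Let $\psi(y')=1\wedge\min_{i\le D}|y_i'|$, let $\chi$ be the projection on $[-4R,4R]$, and define
\[
\varphi_\eta(y',y)=\sgn(\eta_{j(y')})\,\psi(y')\,\chi(y).
\]
This function is $5R$-Lipschitz, because $\psi$ vanishes on the boundaries of the cells. It has mean zero under $\pd$, because $\chi$ is odd. Let $j_*=j(Y_K')$. Let $y^\pm$ solve \eqref{eq:y} with the same noise and with $\eta_{j_*}$ replaced by $\pm|\eta_{j_*}|$. Conditioning on the randomness of the sampler and using sign invariance, we get
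\begin{equation}\label{eq:flip}
5R\,\mathcal E\ge\E\varphi_\eta(Y_K',y_K)=\tfrac12\E\big[\psi(Y_K')\big(\chi(y_K^+)-\chi(y_K^-)\big)\big].
\end{equation}
The right side of \eqref{eq:y} is non-decreasing in $\eta_{j_*}$, and has slope at least $1-\epsilon\tau_k$ in $y_k$. Hence $\Delta_k=y_k^+-y_k^-$ satisfies $\Delta_{k+1}\ge(1-\epsilon\tau_k)\Delta_k\ge0$ for $k\ge k_1$. In particular, the integrand in \eqref{eq:flip} is nonnegative.

On $\mathcal G$, when $t_k\in I_t$, we have $j(Y_k')=j_*$ and $\sigma_{t_k}^2|y_k^-|\le R\sqrt{\tau_k}$. For any $x$ in the clipping interval and any $h\ge0$, we have $\clip_k(x+h)-\clip_k(x-h)\ge h\wedge R\sqrt{\tau_k}$. At these steps, therefore,
\[
\Delta_{k+1}\ge(1-\epsilon\tau_k)\Delta_k+\epsilon\big(\bar u|\eta_{j_*}|\wedge\delta\big).
\]
There are at least $1/(2\epsilon)$ such steps, since $\tau(2t)\ge2\tau(t)$. The product of the factors $1-\epsilon\tau_k$ over $t_k\le2t_\circ$ is at least $1-\tau(2t_\circ)\ge1/2$. Thus $\Delta_K\ge(\bar u|\eta_{j_*}|\wedge\delta)/4$ on $\mathcal G$. On that event we also have $\psi(Y_K')\ge1/2$ and $\chi(y_K^\pm)=y_K^\pm$. Since $(\mathcal G,j_*)$ is independent of $\eta$, the claim follows from \eqref{eq:flip}.
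\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Suppose that $\mathcal E<\delta\ell^{-7}$. We must bound $n$ from below, and may assume that $n\le\kappa_\delta\delta^{-4}$. Then $\log n\lesssim\ell$.

\paragraph{Step 1: the total step size is large.}
The signal probe has $\mu\lesssim\delta^2/B_\circ$. Suppose that $\mu S\le1/32$. On $\Omega_0$ we have $|\sum_kA_kH_k|\le1/8$, and the last sum in \eqref{eq:rep} is symmetric given the inputs. So $|\eta_1|\ge7/8$ with probability at least $1/4$. Lemma~\ref{lem:visible} gives $\mathcal E\gtrsim\delta\ell^{-1/2}$, a contradiction. Hence
\begin{equation}\label{eq:S}
S\gtrsim B_\circ\,\delta^{-2}.
\end{equation}

\paragraph{Step 2: a typical step size.}
By \eqref{eq:method}, the numbers $\alpha_k=(\beta_k-\gamma_k/8)_+$ sum to at least $S/8$. Sort them in decreasing order. Since $\sum_k\alpha_{(k)}\le(1+\log n)\max_kk\alpha_{(k)}$, there are $\alpha>0$ and a set $\mathcal I$ of $r\le n$ indices such that
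\begin{equation}\label{eq:r}
\alpha_k\ge\alpha\quad(k\in\mathcal I),\qquad r\alpha\gtrsim S/\ell .
\end{equation}

\paragraph{Step 3: the typical step size is small.}
We claim that, for each of the two pairs $(t,t')$,
\begin{equation}\label{eq:claim}
r\,tq(t)\ge\ell^{-3}\quad\Longrightarrow\quad\alpha V(t,t')\le\delta^2 .
\end{equation}
Choose the largest available $v$ for which
\[
x:=\frac{v\alpha}{tq(t)}\le1 .
\]
Such a $v$ exists, because $v_0/(tq(t))\le\epsilon^{-C}$, $\alpha\le e^{\ell^2}$ and $2^{-2D}\le e^{-1.3\ell^2}$. The corresponding probes have $\mu\lesssim v/M$. Choose a power of two $M\asymp1+vS$ with $\mu S\le1/32$. By \eqref{eq:r}, $vS\le tq(t)S/\alpha\lesssim n\ell$, so $M\le2^D$. This probe is therefore part of the instance.

Call $k\in\mathcal I$ a hit if $t^{(k)}\in I_t$ and $j(X^{(k)})=1$. Hits are independent, with probability $p\asymp tq(t)/(1+vS)$. Let $N$ count the hits $k$ for which $\Omega_k$ holds. Since $\Omega_k$ is independent of sample $k$, we have $\E N\ge rp/2$. Also $\E N^2\le rp+(rp)^2$. By the Paley--Zygmund inequality, and since $N$ is an integer,
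\[
\PP\big(N\ge1\vee(rp/4)\big)\gtrsim1\wedge rp .
\]
At a counted hit, $A_k\ge\alpha$, and the conditional variance of $\zeta_k$ is at least a constant times $vw(t)/(tq(t)^2)$. Given the inputs, $\eta_1$ is thus a centered Gaussian with variance at least a constant times $N\alpha^2vw(t)/(tq(t)^2)$. For $\hat t\in\{t,t'\}$, Lemma~\ref{lem:visible} with $\bar u^2=v/w(\hat t)$ yields
\begin{equation}\label{eq:main}
\mathcal E\gtrsim\ell^{-1/2}(1\wedge rp)\bigg[\delta\wedge\Big((1\vee rp)\,x^2t\,\frac{w(t)}{w(\hat t)}\Big)^{1/2}\bigg].
\end{equation}
Note also that \eqref{eq:r} gives $rtq(t)/(vS)\gtrsim1/(x\ell)$.

Suppose that $v<v_0$. Then $x>1/2$ and $rp\gtrsim rtq(t)\wedge\ell^{-1}\ge\ell^{-3}$. Taking $\hat t=t$ in \eqref{eq:main} gives $\mathcal E\gtrsim\delta\ell^{-7/2}$, a contradiction.

Hence $v=v_0\gtrsim\delta^2/(B_\circ\ell^2)$. By \eqref{eq:S}, $1+vS\lesssim\ell^2vS$, so $rp\gtrsim\ell^{-3}/x\ge\ell^{-3}$. It follows that
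\[
rp\,x^2t\,\frac{w(t)}{w(t')}\gtrsim\ell^{-3}\,\frac{\alpha v_0w(t)}{q(t)w(t')}\gtrsim\ell^{-5}\alpha V(t,t').
\]
Taking $\hat t=t'$ in \eqref{eq:main} gives $\mathcal E\gtrsim\ell^{-6}\big(\delta\wedge\sqrt{\alpha V(t,t')}\big)$. Since $\mathcal E<\delta\ell^{-7}$, this proves \eqref{eq:claim}.

\paragraph{Step 4: conclusion.}
By \eqref{eq:S} and \eqref{eq:r}, whenever \eqref{eq:claim} applies we obtain
\[
r\gtrsim B_\circ V(t,t')\,\delta^{-4}/\ell .
\]
It applies to the first pair, since $t_\circ q(t_\circ)\ge\ell^{-2}/\Lambda$. For this pair, $B_\circ V(t_\circ,t_\circ)\ge\sigma_{t_\circ}^2/q(t_\circ)\gtrsim\ell^{-2}$, so $r\gtrsim\delta^{-4}\ell^{-3}$. For the second pair it follows that $rtq(t)\gtrsim\delta^{-2}\ell^{-4}\ge\ell^{-2}$, so \eqref{eq:claim} applies again. Hence $n\ge r\gtrsim B_\circ V_\circ\delta^{-4}/\ell$, and \eqref{eq:restrict} completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:info}}

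We use Assouad's method \citep{tsybakov}. Let $D=\lceil\frac12\log_2n\rceil$ and $M=2^D$, and let $j(x)$ encode the signs of the first $D$ coordinates. Let $\Psi(x)=\sgn(x_d)\,e_{j(x)}\in\R^M$, where $(e_j)$ is the canonical basis. For $\omega\in\{\pm1\}^M$, put $v_\omega=\omega/(4\sqrt M)$. Let $\pi_\omega$ have density $1+\langle\Psi,v_\omega\rangle$ with respect to $\mathcal N(0,\Id_d)$. This density is at most $5/4$, so Assumption~\ref{ass:data} holds.

\paragraph{A common model.}
Let $\Psi_t(x)=\E\Psi(m_tx+\sigma_tZ)$, so that $\|\Psi_t\|\le1$. Its Jacobian is $\nabla\Psi_t=(m_t/\sigma_t)\E[\Psi(m_tx+\sigma_tZ)Z^\top]$, and Bessel's inequality gives $\|\nabla\Psi_t\|_F\le1/\sigma_t$. By reversibility of the forward process, $X_t$ has density $1+\langle\Psi_t,v_\omega\rangle$ with respect to $\mathcal N(0,\Id_d)$. Its score is therefore
\[
-x+\sum_{k\ge0}\big(-\langle\Psi_t,v_\omega\rangle\big)^k\,\nabla\Psi_t^\top v_\omega .
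\]
This is \eqref{eq:model} with $\s_0=-x$ and
\[
\Phi\theta=\sigma_t^2\sum_{k\ge0}2^{-k-1}\big[\nabla\Psi_t^\top\otimes(-\Psi_t^\top)^{\otimes k}\big]\theta_k,\qquad\theta_k^\star=(2v_\omega)^{\otimes(k+1)} .
\]
We have $\|\Phi\|_F\le\sigma_t$ and $\|\theta^\star\|\le1$. Restricting $\theta$ to the span of the $2^M$ vectors $\theta^\star$ makes the model finite-dimensional.

\paragraph{Testing.}
Let $\varphi_j(x)=\un\{j(x)=j\}(1\wedge\min_{i\le D}|x_i|)\chi(x_d)$, where $\chi$ projects on $[-1,1]$. Every sum $\sum_j\pm\varphi_j$ is 2-Lipschitz. Also $\pi_\omega(\varphi_j)=\omega_jh$, with $h\gtrsim D^{-1}M^{-3/2}$, because $\min_{i\le D}|Z_i|\ge1/(2D)$ with probability at least $1/2$. Hence
\[
2\Wa(\hat\pi,\pi_\omega)\ge\sum_j|\hat\pi(\varphi_j)-\omega_jh| .
\]
If $\omega$ and $\omega'$ differ in one coordinate, then $\KL(\pi_\omega|\pi_{\omega'})\le\chi^2(\pi_\omega|\pi_{\omega'})\le1/(3M^2)$. Since $n\le M^2$, the two laws of the sample are within $1/2$ in total variation. For uniform $\omega$, each term of the sum therefore has mean at least $h/2$. The average risk is at least $Mh/4\gtrsim n^{-1/4}/\log n$.\qed

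\subsection{Proof of Corollary~\ref{cor}}

Assumption~\ref{ass:w} holds with $\Lambda$ depending only on $a$. We have $w\asymp\sigma^{a-2}$ and $q\asymp\sigma^{-\nu}/\ell$, so $B_\delta\asymp\delta^{-(a-2)_+}$. If $a\ge2$, then $V_\delta\asymp\ell$. If $a<2$, then $V(t,t')$ is largest at $t'=T$, and
\[
V_\delta\asymp\ell\sup_{\delta\le\sigma\le1}\big(\sigma^{a-2+\nu}\wedge\sigma^{2a-4+2b+\nu}\big).
\]
In both cases, $\kappa_\delta\delta^{-4}\asymp\ell\,\delta^{-E}$.

For the upper bound, apply Theorem~\ref{th:upper} with $\epsilon=\delta^2/\log^{18}(1/\delta)$. For the lower bound, let $\epsilon\in[\delta^{10},\delta]$. Then $\ell\asymp\log(1/\delta)$, and $d\ge\ell^5$ for small $\delta$. If $\sqrt\epsilon>4\delta$, the last claim of Theorem~\ref{th:lower} shows that the error $\delta$ cannot be reached. Otherwise, apply Theorem~\ref{th:lower} with $2\ell^7\delta$ in place of $\delta$.\qed

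\end{document}
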